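\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true,linktocpage]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\CL}{\mathcal{C}_L}
\newcommand{\CM}{\mathcal{C}_M}

\begin{document}
\title{Kim's exactly solvable ansatz from Bayes' rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a distribution of four finite-valued variables on a $2\times2$
cluster that is locally translation invariant and obeys two conditional
independence constraints. Kim showed that it extends to every rectangle, and
he found the maximum entropy of an extension. We give a short proof of both
facts. We grow a random configuration outward from a staircase path. By Bayes'
rule its law does not depend on the path, and each marginal can be read off by
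routing the path along the cluster in question. The proof needs no induction on
marginals and no positivity assumption. It also gives a free energy bound, with
a volume-independent error per site, when translation invariance is exact but
the two constraints are only approximate.
\end{abstract}

\tableofcontents

\section{Introduction}

A trial distribution gives an upper bound on the free energy of a lattice
model, provided that we can evaluate its energy and its entropy. Local
marginals determine the energy. In two dimensions, however, marginals that
agree on their overlaps need not come from any global distribution. Even when
they do, Kikuchi's inclusion-exclusion formula~\cite{Kikuchi} is usually only
an approximation to the entropy. Kim~\cite{Kim} proved that two conditional
independence constraints on a translation-invariant $2\times2$ marginal remove
both obstacles.

Our aim is a simpler proof of this result. The argument of Ref.~\cite{Kim}
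starts from a ratio of products of marginals, which is not evidently
normalized. It introduces distributions on two-row strips, shows by induction
that one row of a strip is a Markov chain, splits a strip off the global
product, and sums out rows from either side. A further recursion bounds the
entropy. We instead write down many sampling procedures, one for each staircase
path. Each one is normalized by construction, and each cluster has the right
marginal by construction in at least one of them. A pointwise identity shows
that they all sample the same distribution.

The distribution itself has a longer history. It is a Pickard random field, and
the existence statement goes back in essence to Pickard~\cite{Pickard}; see
also Ref.~\cite{CIG}. The entropy density of such fields is used in
two-dimensional coding~\cite{JF}. Quantum versions of the theorems, which
require constraints on $3\times3$ clusters, are proved in
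Refs.~\cite{KimQ1,KimQ2}, again by means of strips.

The closest technique that we know of is in the work of Casse and
Marcovici~\cite{CM} on probabilistic cellular automata with positive rates.
They discuss invariant Markov chains on zigzag paths (their Section~4). For
invariant product measures, they find the law on every staircase by induction
and summation (Proposition~15), and then use local flips of a product formula
to change the direction of growth (Proposition~16). A local relation between
forward and backward growth rules, like our Eq.~\eqref{eq:bayes}, also appears
in Ref.~\cite[Section~2.4]{BMP}, and deriving stationarity from reversal is a
classical idea~\cite{Kelly}. Thus neither staircases nor flips originate here.
The simplification comes from growing the configuration on \emph{both} sides of
the staircase. The flip then proves consistency directly, and there is no
invariant measure to establish beforehand. For the entropy we use the standard
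chain-rule bound, as do Refs.~\cite{PH,Kim}.

Section~\ref{sec:summary} states the results, and Section~\ref{sec:markov}
turns the hypotheses into one identity. Sections~\ref{sec:global}
and~\ref{sec:entropy} prove the two theorems and the free energy bound.
Section~\ref{sec:discussion} treats approximate constraints and is not needed
for the rest.

\section{Summary}\label{sec:summary}

Each site $v=(i,j)$ of the rectangle $\{1,\dots,N\}\times\{1,\dots,M\}$ carries
a variable $x_v$ from an alphabet of $q<\infty$ symbols. We call a $2\times2$
cluster a \emph{square}, and we name its corners, and their values, by
\[
\begin{matrix} c&d\\ a&b\end{matrix}
\qquad=\qquad
\begin{matrix} x_{(i,j+1)}&x_{(i+1,j+1)}\\ x_{(i,j)}&x_{(i+1,j)}\end{matrix}
\]
(Ref.~\cite{Kim} draws the same lattice with a shear.) Let $p(a,b,c,d)$ be a
probability distribution. A distribution on the rectangle is \emph{consistent}
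with $p$ if its marginal on every square is $p$.

The first hypothesis is local translation invariance: under $p$,
\[
\boxed{\;\CL:\quad (a,b)\text{ has the same law as }(c,d),\qquad
(a,c)\text{ has the same law as }(b,d).\;}
\]
All four corners then have a common law $\pi$. We may therefore write $H_1$,
$H_{\mathrm h}$, $H_{\mathrm v}$ and $H_\square$ for the Shannon entropies under
$p$ of a site, a horizontal pair, a vertical pair and the whole square.
Logarithms are natural. The second hypothesis is
\[
\boxed{\;\CM:\quad H(abc)=H(bcd)=H_{\mathrm h}+H_{\mathrm v}-H_1.\;}
\]
These are exactly the constraints of Ref.~\cite{Kim}.

\subsection{Main results}

The following are Theorems~1 and~2 of Ref.~\cite{Kim}.

\begin{theorem}\label{thm:one}
If $p$ obeys $\CL$ and $\CM$, then for all $N,M\ge2$ some distribution on the
$N\times M$ rectangle is consistent with $p$.
\end{theorem}

\begin{theorem}\label{thm:two}
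Under the same hypotheses, the largest entropy of such a distribution is
\begin{equation}\label{eq:maxent}
(N-1)(M-1)H_\square+(N-2)(M-2)H_1
-(N-2)(M-1)H_{\mathrm v}-(N-1)(M-2)H_{\mathrm h}.
\end{equation}
\end{theorem}

For the application, let the energy $E(x)$ be the sum over all squares of a
fixed real function $h(a,b,c,d)$. At temperature $T>0$, put
\[
F_{N,M}=-T\log\sum_x e^{-E(x)/T},\qquad
f=\limsup_{N,M\to\infty}\frac{F_{N,M}}{NM},\qquad
\widetilde f(p)=\mathbb E_p[h]-T\bigl(H_\square-H(bcd)\bigr).
\]

\begin{corollary}[\cite{Kim}]\label{cor:free}
If $p$ obeys $\CL$ and $\CM$, then $f\le\widetilde f(p)$.
\end{corollary}

\section{Markovian marginals}\label{sec:markov}

Discard the symbols $s$ with $\pi(s)=0$, which no consistent distribution uses.
By $\CL$, we can define transition matrices for a step to the right and a step
down:
\begin{align*}
R(s,t)&=p(b=t\mid a=s)=p(d=t\mid c=s),\\
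D(s,t)&=p(a=t\mid c=s)=p(b=t\mid d=s).
\end{align*}
Both preserve $\pi$, because every corner has law $\pi$.

In terms of conditional mutual information, $\CM$ reads
$I(b:c\,|\,a)=I(b:c\,|\,d)=0$. In other words, both routes from $c$ to $b$ are
Markov chains:
\begin{equation}\label{eq:routes}
p(a,b,c)=\pi(c)D(c,a)R(a,b),\qquad p(b,c,d)=\pi(c)R(c,d)D(d,b).
\end{equation}
After cancelling $\pi(c)$, Bayes' rule
$p(a,b,c)\,p(d\,|\,a,b,c)=p(b,c,d)\,p(a\,|\,b,c,d)$ becomes
\begin{equation}\label{eq:bayes}
\boxed{\;D(c,a)\,R(a,b)\,p(d\,|\,a,b,c)=R(c,d)\,D(d,b)\,p(a\,|\,b,c,d).\;}
\end{equation}
When a triple has probability zero, we take the conditional law of the fourth
corner to be any fixed distribution. Both sides of Bayes' rule still equal
$p(a,b,c,d)$, so Eq.~\eqref{eq:bayes} holds for all $a,b,c,d$.

\section{Global consistency}\label{sec:global}

A \emph{staircase} $\gamma$ is a path from $(1,M)$ to $(N,1)$ made of unit steps
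right and down. It divides the squares into those above it and those below it;
see Fig.~\ref{fig:flip}. The sites strictly above $\gamma$ are the $d$-corners
of the squares above, and the sites strictly below are the $a$-corners of the
squares below. We can therefore sample a configuration as follows.
\begin{enumerate}
\item Run a Markov chain along $\gamma$, starting from $\pi$ and using $R$ for
right steps and $D$ for down steps.
\item Draw the sites above $\gamma$ from $p(d\,|\,a,b,c)$, in order of
increasing $i+j$.
\item Draw the sites below $\gamma$ from $p(a\,|\,b,c,d)$, in order of
decreasing $i+j$.
\end{enumerate}
Every site is drawn once, given sites drawn before it. The result is the
probability distribution
\begin{equation}\label{eq:Q}
\boxed{\;Q_\gamma(x)=\pi(x_{(1,M)})
\prod_{\substack{u\to v\text{ in }\gamma\\ \text{right}}}\!\!R(x_u,x_v)
\prod_{\substack{u\to v\text{ in }\gamma\\ \text{down}}}\!\!D(x_u,x_v)
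\prod_{\substack{\text{squares}\\ \text{above }\gamma}}\!\!p(d\,|\,a,b,c)
\prod_{\substack{\text{squares}\\ \text{below }\gamma}}\!\!p(a\,|\,b,c,d).\;}
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[black!12] (3,2) rectangle (4,3);
\draw[black!35] (1,1) grid (6,4);
\draw[line width=1.6pt] (1,4)--(2,4)--(2,3)--(4,3)--(4,2)--(5,2)--(5,1)--(6,1);
\draw[line width=1.6pt,dashed] (3,3)--(3,2)--(4,2);
\foreach \i in {1,...,6}{\foreach \j in {1,...,4}{\fill (\i,\j) circle (1.6pt);}}
\node[above left] at (3,3) {$c$};
\node[above right] at (4,3) {$d$};
\node[below left] at (3,2) {$a$};
\node[below right] at (4,2) {$b$};
\node[left] at (1,4) {$(1,M)$};
\node[right] at (6,1) {$(N,1)$};
\draw[->] (5.2,3.2)--(5.8,3.8);
\draw[->] (1.8,1.8)--(1.2,1.2);
\end{tikzpicture}
\caption{A staircase, the two directions of growth, and a flip across the
shaded square.}
\label{fig:flip}
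\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If a right step of $\gamma$ is immediately followed by a down step, then
$\gamma$ passes along some square as $c\to d\to b$. \emph{Flip} these two steps
to $c\to a\to b$, so that this square is now above the path. In
Eq.~\eqref{eq:Q}, the three factors on the right of Eq.~\eqref{eq:bayes} are
replaced by the three on the left, so $Q_\gamma$ is unchanged. Repeated flips
take every staircase to the one whose down steps all come first. Hence all the
$Q_\gamma$ are the same distribution $Q$.

Now take any square, and sample $Q$ from a staircase that passes along it as
$c\to a\to b$. The corner $c$ has law $\pi$, because $R$ and $D$ preserve $\pi$.
By Eq.~\eqref{eq:routes}, the triple $(a,b,c)$ has law $p(a,b,c)$. The corner
$d$ is then drawn from $p(d\,|\,a,b,c)$, so the square has law $p$.
\end{proof}

\section{Entropy}\label{sec:entropy}

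\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix a staircase and order the sites as its sampler draws them. Let $A_v$ be the
set of zero, one or three earlier sites that the sampler consults to draw $v$.
For any $P$ consistent with $p$,
\[
H(P)=\sum_v H_P(x_v\mid\text{all earlier sites})
\le\sum_v H_P(x_v\mid x_{A_v}),
\]
with equality for $P=Q$ by construction. Each set $A_v\cup\{v\}$ lies in a
square, so the last sum is determined by $p$. The first site, the right steps,
the down steps and the squares contribute, in that order,
\[
H_1+(N-1)(H_{\mathrm h}-H_1)+(M-1)(H_{\mathrm v}-H_1)
+(N-1)(M-1)(H_\square-H_{\mathrm h}-H_{\mathrm v}+H_1),
\]
where the last term uses $\CM$. Collecting terms gives Eq.~\eqref{eq:maxent}.
\end{proof}

\subsection{Bounding the free energy density}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Every distribution $P$ on the rectangle satisfies
\begin{equation}\label{eq:gibbs}
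F_{N,M}\le\mathbb E_P[E]-TH(P),
\end{equation}
since the difference is $T$ times the relative entropy of $P$ with respect to
the Gibbs distribution. For $P=Q$, the right side is
$(N-1)(M-1)\widetilde f(p)+O(N+M)$. Divide by $NM$ and let $N,M\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof gives the two constraints a simple meaning: together they let the
starting path of the sampler cross a square without changing the output. If
they hold only approximately, each crossing changes the output slightly. Kim
anticipated an error proportional to the volume in this situation, and he asked
for a bound on the free energy density that survives the infinite-volume
limit~\cite[Section~7]{Kim}. When $\CL$ remains exact, we obtain one by using
the sampler on blocks of bounded size.

\begin{proposition}
Suppose that $p$ obeys $\CL$. Put $\varepsilon=I(b:c\,|\,a)+I(b:c\,|\,d)$ and
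$C=\max h-\min h+T\log q$. Then
\[
f\le\widetilde f(p)+3C\varepsilon^{1/6}.
\]
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:free} we may assume $\varepsilon>0$. The definitions of
$R$, $D$ and $Q_\gamma$ use only $\CL$. Let $p'$ and $p''$ be $\pi(c)$ times the
left and right sides of Eq.~\eqref{eq:bayes}. These are probability
distributions, and the relative entropies of $p$ with respect to them are
$I(b:c\,|\,a)$ and $I(b:c\,|\,d)$. Pinsker's inequality bounds the total
variation distance $\|\cdot\|$ by the square root of half the relative entropy,
so
\[
\|p-p'\|+\|p-p''\|\le\sqrt\varepsilon .
\]
Consider two staircases related by a flip. Their samplers can be run by
following the chain up to $c$, which has law $\pi$, then drawing $(a,b,d)$ from
$p'(\cdot\,|\,c)$ or $p''(\cdot\,|\,c)$ respectively, and then drawing all other
sites by identical rules. A flip therefore changes $Q_\gamma$ by at most
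$\|p'-p''\|\le\sqrt\varepsilon$.

On an $L\times L$ block, let $P$ be the distribution sampled from the staircase
that has every square below it. A given square has law $p''$ when we sample from
a staircase passing along it as $c\to d\to b$, and such a staircase is reached
in fewer than $(L-1)^2$ flips. So the marginal of $P$ on every square is within
$\eta=(L-1)^2\sqrt\varepsilon$ of $p$. Define
\[
g(a,b,c,d)=h(a,b,c,d)-TH\bigl(p(\cdot\,|\,b,c,d)\bigr).
\]
Then $\mathbb E_p[g]=\widetilde f(p)$, and $g$ takes values in
$[\max h-C,\max h]$. Expand $H(P)$ by the chain rule and drop the nonnegative
terms of the sites on the staircase. This gives
\[
\mathbb E_P[E]-TH(P)\le\sum_{\text{squares}}\mathbb E_P[g]
\le(L-1)^2\bigl(\widetilde f(p)+C\eta\bigr).
\]

Finally, tile the $N\times M$ rectangle with independent copies of $P$, and fix
the $O(L(N+M))$ leftover sites arbitrarily. The squares not contained in a block
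have limiting density $1-(1-1/L)^2\le2/L$, and each has energy at most
$\max h\le\widetilde f(p)+C$. By Eq.~\eqref{eq:gibbs},
\[
f\le\widetilde f(p)+C\Bigl((L-1)^2\sqrt\varepsilon+\frac2L\Bigr).
\]
Take $L=\lfloor\varepsilon^{-1/6}\rfloor+1$.
\end{proof}

We do not know the best exponent in this bound. All of our arguments are
classical. The flip relies on the factors in Eq.~\eqref{eq:Q} commuting, and we
make no claim about the quantum theorems of Refs.~\cite{KimQ1,KimQ2}.

\end{document}
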